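# Subproblem Allocation and Worst-Case Parallel Speedup in Deterministic Dual Decomposition of Stochastic Mixed-Integer Programs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how the allocation of scenarios to workers limits the parallel speedup of dual decomposition for two-stage stochastic mixed-integer programs. We use an oracle model in which only subproblem solves take time and the data and optimal multipliers are bounded. Let $n$ be the first-stage dimension, $P$ the number of workers, $T$ the time to solve every scenario once, and $\tau_{\max}$ the longest solve time. Suppose that each scenario can be solved by at most $r$ workers, fixed in advance. The following bounds hold up to logarithmic factors. We give an asynchronous bundle method that, with a suitable allocation, takes time $n^{1/r}\cdot nT/P+n^2\tau_{\max}$. For large $n$, every deterministic method with every such allocation needs worst-case time $r^{-1}\min\{P,n^{1/(2r)}\}\cdot nT/P$. One worker needs time $nT$. Hence static allocation gives deterministic methods no worst-case speedup with up to about $\sqrt n$ workers, whereas $\lceil\ln n\rceil$ workers per scenario give linear speedup once $T\ge nP\tau_{\max}$.

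**Key words.** dual decomposition, bundle methods, asynchronous computing, load balancing, oracle complexity

**AMS subject classifications.** 49M27, 68Q25, 68W10, 90C11, 90C15

## 1. Introduction.

We write a two-stage stochastic mixed-integer program (SMIP) with scenarios $j\in J:=\{1,\dots,N\}$ as

$$\min\Big\{\sum_{j\in J}c_j:\ x_1=\dots=x_N,\ \ (x_j,c_j)\in G_j,\ j\in J\Big\}.\tag{1}$$

The set $G_j$ consists of the pairs of a first-stage decision and a probability-weighted cost that some mixed-integer recourse attains in scenario $j$. After scaling, we take $G_j$ to be a nonempty compact subset of $[-1,1]^n\times[-1,1]$. Dual decomposition (DD) [5] computes the bound

$$z_{LD}:=\max\Big\{\sum_{j\in J}D_j(\lambda_j):\sum_{j\in J}\lambda_j=0\Big\},\qquad D_j(\lambda):=\min_{(x,c)\in G_j}c+\lambda^Tx.\tag{2}$$

We assume that (2) has a maximizer with $\|\lambda_j\|_\infty\le R$ for all $j$, where $R\ge1$ is known.

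A *solve* of scenario $j$ at $\lambda$ returns some minimizer defining $D_j(\lambda)$. It occupies one of $P$ workers, without interruption, for time at most $\tau_j$. We set $T:=\sum_j\tau_j$ and let $\tau_{\max}$ and $\tau_{\min}>0$ be the extreme values of $\tau_j$. A *method* accesses the sets $G_j$ only through solves and must return $z_{LD}$ to within $\epsilon\in(0,1)$. Master computations and communication take no time.

An *allocation* assigns to each scenario, independently of the instance, the set $H_j$ of workers that may solve it. Its *width* is $\max_j|H_j|$. It is *static* if its width is one and *dynamic* if every worker may solve every scenario.

Asynchronous bundle methods are designed to keep workers busy when solve times differ [10, 11, 13]. Kim, Petra, and Zavala [11] prove convergence of such a method for DD under both static and dynamic allocation. Static allocation is faster in their experiments, which they attribute to warm starts, although they note that it can create a bottleneck. They suggest a partial dynamic allocation as a compromise. Their analysis gives no running time, so it leaves open whether DD can scale linearly and how wide the allocation must be.

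Known complexity bounds do not answer this question. The center-of-gravity method solves (2) in $\tilde O(nN)$ sweeps over the scenarios, and nesting it inside a cutting-plane method in $x$ gives $\tilde O(n^2)$ sweeps. Here, tildes hide powers of $\ln(nPRT/(\epsilon\tau_{\min}))$. Sweeps parallelize well but waste work. Dong et al. [7] need only $\tilde O(nN)$ oracle calls for decomposable problems of this kind, and Ghadiri et al. [8] obtain weighted cost $\tilde O(nT)$. Both methods choose each call after seeing the previous answer.

Parallel lower bounds for a single convex function go back to Nemirovski [16]. Bubeck et al. [4] improve them to about the square root of the dimension. Chains of hidden directions have also been split among machines [1, 17]. These results do not concern the allocation of Lagrangian subproblems.

In this work, we bound the best worst-case time $\mathcal T(r)$ of deterministic methods with allocations of width at most $r$:

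$$\tilde\Omega\Big(\frac{\min\{P,n^{1/(2r)}\}}{r}\cdot\frac{nT}{P}\Big)\ \le\ \mathcal T(r)\ \le\ \tilde O\Big(\min\{P,n^{1/r}\}\cdot\frac{nT}{P}+n^2\tau_{\max}\Big).\tag{3}$$

The lower bound assumes $N\ge2$, $R\ge\sqrt n$, $\epsilon\le1/4$, and $n\ge4096\ln\lceil nPT/\tau_{\min}\rceil$. Under these assumptions one worker needs time $\tilde\Theta(nT)$. Up to logarithmic factors, we conclude the following.

* Static allocation gives no worst-case speedup for $P$ up to about $\sqrt n$, even with many scenarios per worker and equal solve times.
* Width $\lceil\ln n\rceil$ gives linear speedup when $T\ge nP\tau_{\max}$. For equal solve times, this condition is $N\ge nP$.
* When $T\ge nP\tau_{\max}$ and $P\ge n^{1/(2r)}$, a constant width $r$ loses a factor $n^{\Theta(1/r)}$ against linear speedup.

Our algorithm uses the level rule of [12], the log-Laplace transform of [3], and the idea of charging oracle calls to inner and outer models from [7]. Queries between an inner and an outer point appear in [2], reuse of linear-oracle answers across centroids in [9], and multiplicative reweighting in [6]. The new step lets all scenarios advance independently along a common segment while their solves are charged to one potential. Our treatment of $r$ copies parallels the analysis of replicated memory in [18].

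Section 2 develops the algorithm, Section 3 schedules it, and Section 4 proves the lower bound. Section 5 lists what remains open.

## 2. An Asynchronous Bundle-Level Algorithm.

We define

$$X:=[-1,1]^n,\quad B:=[-R,R]^n,\quad L:=\lceil2\ln(256n^2NR/\epsilon)\rceil,\quad K:=3nL.$$

Note that $L\ge12$. The bundle of scenario $j$ holds the points $\lambda^i\in B$ at which it has been solved, starting with $\lambda=0$, and the answers $(x^i,c^i)$. It defines the model $m_j(\lambda):=\min_i\{c^i+\lambda^Tx^i\}\ge D_j(\lambda)$ and the convex functions

$$\underline f_j(x):=\max_i\{D_j(\lambda^i)-(\lambda^i)^Tx\},\qquad \overline f_j(x):=\max_{\lambda\in B}\{m_j(\lambda)-\lambda^Tx\}.$$

A new answer can only raise $\underline f_j$ and lower $\overline f_j$. Because of the solve at zero,

$$\underline f_j\le\overline f_j\le\underline f_j+2nR\quad\text{on }X.\tag{4}$$

We let $\underline z:=\min_X\sum_j\underline f_j$ and $\overline z:=\min_X\sum_j\overline f_j$.

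A *major iteration* freezes the values $z_0:=\underline z$, $\Delta:=\overline z-\underline z>\epsilon$, and $\mu:=\Delta/(64nL)$. It maintains weights $w_j\ge1/N$ and sets $\mu_j:=w_j\mu$. Since $e^L/L\ge e^{L/2}$, we have

$$4nRe^{-L}\le\mu/N\le\mu_j.\tag{5}$$

We smooth $\overline f_j$ by

$$\phi_j(x):=\mu_j\ln\Big(\frac1{\operatorname{vol}B}\int_B e^{(m_j(\lambda)-\lambda^Tx)/\mu_j}\,d\lambda\Big),\qquad\Phi:=\sum_j\phi_j.\tag{6}$$

The integrand is log-concave. We denote the mean of the corresponding probability density by $\hat\lambda_j(x)$. The function $\phi_j$ is convex, with gradient $-\hat\lambda_j(x)$. It does not increase when an answer is added or, by the power mean inequality, when $w_j$ increases.

A *minor iteration* starts from a center $x\in X$ and computes the centroid $y$ of the level set

$$C:=\Big\{x'\in X:\sum_j\underline f_j(x')\le z_0+\Delta/2\Big\}.$$

It explores the segment $x(\sigma):=(1-\sigma)x+\sigma y$. It freezes $a_j:=\phi_j(x)+\mu_j$ and starts two counters $\kappa_j=\nu_j=0$. With $u_j:=\underline f_j(y)+w_j\Delta/16$, evaluated at the current bundle, scenario $j$ *accepts* a step $\sigma\in[0,1]$ if

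$$\phi_j(x(\sigma))\le(1-\sigma)(a_j-\kappa_j\mu_j/4)+\sigma u_j.\tag{7}$$

The minor iteration consists of *passes* with doubling step sizes $\alpha$. In a pass, $\sigma_j$ is the largest step in $[\alpha,2\alpha]$ that $j$ currently accepts. Scenario $j$ is *open* while $\sigma_j<2\alpha$.

### 2.1. Algorithmic Steps.

To *process* an open scenario $j$, we increase $\nu_j$ by one and perform one solve. If $\nu_j\le K$, it is an *ordinary solve* at $\lambda=\hat\lambda_j(x(\sigma_j))$. Such a solve is *deep* if, before its answer is added,

$$D_j(\lambda)-\lambda^Tx(\sigma_j)<\phi_j(x(\sigma_j))-2\mu_j.\tag{8}$$

If $\nu_j>K$, it is a *centroid solve* at the centroid of

$$B_j:=\{\lambda\in B:m_j(\lambda)-\lambda^Ty\ge\underline f_j(y)\}.$$

If adding the answer would remove $y$ from $C$, we declare a *null step*. Otherwise, we add the answer and increase $\kappa_j$ by one if the solve was deep. After a null step is declared, we start no further solves in that minor iteration. We wait for the running ones and add all outstanding answers without changing any $\kappa_j$. A minor iteration without a null step is a *serious step*.

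**Algorithm 1** Asynchronous Bundle-Level Method

1. Solve every scenario at $\lambda=0$.
2. If $\overline z-\underline z\le\epsilon$, return $\underline z$. Otherwise, start a major iteration with $w_j\leftarrow1/N$ and $x\in\arg\min_X\sum_j\overline f_j$.
3. If $\underline z\ge z_0+\Delta/4$ or $\Phi(x)\le z_0+3\Delta/4$, go to line 2. Otherwise, start a minor iteration.
4. For $\alpha=4^{-L},2\cdot4^{-L},\dots,1/4$, run a pass: process the scenarios in parallel, each with one solve at a time, until none is open. Leave this loop after a null step.
5. With the last $\alpha$ used, set $x\leftarrow x(\alpha)$.
6. Set $w_j\leftarrow w_j\big(1+\nu_j/(1600K)\big)$ for all $j$, and go to line 3.

Within a pass, the queries of a scenario depend only on its own bundle, and answers may arrive in any order. The algorithm does not use the times $\tau_j$.

### 2.2. Convergence Analysis.

We use two standard facts.

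**(G)** Every closed halfspace containing the mean of a log-concave density has probability at least $1/e$ (Grünbaum's inequality; see [14]). Hence $K$ successive centroid cuts leave less than a fraction $e^{-nL}$ of the volume of a convex body.

**(S)** If a concave function varies by at most $V$ on a convex body in $\mathbb R^n$, it is within $Ve^{-L}$ of its maximum on at least a fraction $e^{-nL}$ of the volume. This follows by shrinking the body toward a maximizer.

For $x\in X$, the concave function $m_j(\lambda)-\lambda^Tx$ varies by at most $4nR$ on $B$. We first justify the stopping test.

LEMMA 2.1. *We have $\underline z\le z_{LD}\le\overline z$, and the bundles yield a feasible point of (2) with value at least $\underline z$.*

*Proof.* Inserting the optimal multipliers in the definition of $\overline f_j$ gives $z_{LD}\le\overline z$. By linear programming duality and concavity of $D_j$, there are convex combinations $\lambda_j$ of the bundle points of each scenario such that

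$$\underline z\le\min_{x\in X}\sum_j\big(D_j(\lambda_j)-\lambda_j^Tx\big)=\sum_jD_j(\lambda_j)-\Big\|\sum_j\lambda_j\Big\|_1.$$

Subtract $\sum_j\lambda_j$ from $\lambda_1$. The result is feasible, and its value is at least $\underline z$ because $D_1$ is $1$-Lipschitz in the $1$-norm. ∎

LEMMA 2.2. *We have $\overline f_j-2nL\mu_j\le\phi_j\le\overline f_j$ on $X$. A deep solve lowers $\phi_j$ by at least $\mu_j/4$ at the point $x(\sigma_j)$ from which it was started.*

*Proof.* The upper bound is immediate. Fact (S) and (5) give $\phi_j\ge\overline f_j-\mu_j-nL\mu_j$.

Consider a deep solve at $\lambda$ with answer $(x',c')$. Let $Z:=e^{\phi_j(x(\sigma_j))/\mu_j}$ be the normalized integral in (6) before the update. On the set $\{\lambda':(\lambda'-\lambda)^T(x'-x(\sigma_j))\le0\}$, the new integrand is at most $e^{-2}Z$ by (8). By (G), the complement of this set contributes at most $(1-1/e)Z$. The new normalized integral is therefore at most $(1-e^{-1}+e^{-2})Z\le e^{-1/4}Z$. ∎

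We measure progress by $E:=\Phi(x)-z_0-5\Delta/8$. The next lemma shows that deep solves reduce $E$ even in a null step, when the scenarios have advanced by different amounts.

LEMMA 2.3. *Consider a minor iteration with $\sum_jw_j\le2$. The steps $\sigma_j$ are well defined, $\nu_j\le2K$ for all $j$, and*

$$\sum_jw_j\nu_j\le2\sum_jw_j\kappa_j+36.\tag{9}$$

*The values $E$ at its start and $E^+$ after line 5 satisfy*

$$E^+\le(1-\alpha)(E+2\mu)-\frac{\mu}{16}\sum_jw_j\kappa_j.\tag{10}$$

*Proof.* At the start, convexity and (4) show that the left side of (7) minus its right side is at most $2nR\sigma-(1-\sigma)\mu_j$. By (5), the step $4^{-L}$ is accepted. Adding an answer lowers $\phi_j$ and raises $u_j$, and Lemma 2.2 covers an increase of $\kappa_j$. Hence the step $\sigma_j$ remains accepted after every solve. A completed pass ends with $\sigma_j=2\alpha$, which is the next value of $\alpha$. The steps are thus well defined.

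An open scenario does not accept $\sigma=1$, because the accepted steps form an interval. Hence $\overline f_j(y)\ge\phi_j(y)>u_j\ge\underline f_j(y)+\mu_j$. Fact (S) and (5) then give $\operatorname{vol}B_j\ge e^{-nL}\operatorname{vol}B$. A centroid solve at $\lambda$ with answer $(x',c')$ confines $B_j$ to $\{\lambda':(\lambda'-\lambda)^T(x'-y)\ge0\}$. If $x'\ne y$, this is a centroid cut. If $x'=y$, then $\overline f_j(y)\le c'\le\underline f_j(y)$, and $j$ is not open again. By (G), there are at most $K$ centroid solves. Thus $\nu_j\le2K$, and $\nu_j$ is at most twice the number of ordinary solves.

Now consider an ordinary solve at $\lambda$ that is not deep. Since $\sigma_j<2\alpha$ is maximal, (7) is tight at $\sigma_j$, and its left side has at least the slope of its right side there. Extending both tangents to $\sigma=1$ gives

$$\phi_j(x(\sigma_j))-\lambda^T(y-x(\sigma_j))\ge u_j.$$

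Because (8) fails, we obtain

$$D_j(\lambda)-\lambda^Ty\ge u_j-2\mu_j\ge\underline f_j(y)+w_j\Delta/32.$$

Until a null step is declared, $\sum_j\underline f_j(y)$ stays in $[z_0,z_0+\Delta/2]$. These solves therefore have total weight at most $16$. The solves outstanding at a null step, including the one that triggers it, have total weight at most $2$. This proves (9).

For (10), take the state just before the null step is declared, or the final state of a serious step. The function

$$\psi(\sigma):=\phi_j(x(\sigma))-(1-\sigma)a_j-\sigma u_j$$

is convex and $\psi(0)\le0$. Since $\sigma_j\le1/2$, (7) gives $\psi(\sigma_j)\le-\kappa_j\mu_j/8$. Since $\sigma_j/2\le\alpha\le\sigma_j$, convexity gives $\psi(\alpha)\le-\kappa_j\mu_j/16$. We sum over $j$, using $\sum_j\mu_j\le2\mu$ and $\sum_ju_j\le z_0+5\Delta/8$. The outstanding answers can only lower $\Phi$, so (10) follows. ∎

LEMMA 2.4. *A major iteration has at most $5K$ minor iterations, solves each scenario at most $1600K\log_2(2N)$ times, and ends with $\overline z-\underline z\le13\Delta/16$.*

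*Proof.* We show by induction that $\sum_jw_j\le2$. Consider any initial sequence of minor iterations during which this bound holds.

At the start of each of them, $\underline z<z_0+\Delta/4$. The function $\sum_j\underline f_j$ varies by at most $2nNR$ on $X$, so (S) and (5) give $\operatorname{vol}C\ge e^{-nL}\operatorname{vol}X$. A null step replaces $C$ by a convex subset that excludes its centroid. By (G), there are at most $K$ null steps.

Initially $E\le3\Delta/8$. Lemma 2.2 gives $\Phi(x)\ge\overline z-\Delta/16$, so $E^+\ge-11\Delta/16$. Line 3 ensures that $E>\Delta/8$ whenever a minor iteration starts, and line 6 does not increase $E$. Apart from the last term of (10), a null step raises $E$ by at most $2\mu$. A serious step has $\alpha=1/4$ and lowers $E$ by at least $\Delta/32-2\mu\ge\Delta/64$. If there are $s$ serious steps, then

$$\frac{s\Delta}{64}+\frac\mu{16}\sum_{\text{minor}}\sum_jw_j\kappa_j\le\frac{17\Delta}{16}+2K\mu\le2\Delta.$$

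Hence $s\le128$, and the double sum is at most $2048nL\le683K$. There are at most $K+128\le5K$ minor iterations. By (9),

$$\sum_{\text{minor}}\sum_jw_j\nu_j\le1366K+180K\le1600K.$$

Line 6 thus adds at most $1$ to the total weight over the whole sequence, which completes the induction.

Since $1+t\ge2^t$ on $[0,1]$, a scenario solved $\nu$ times in total ends with weight at least $2^{\nu/(1600K)}/N$. Its weight is at most $2$, which bounds $\nu$. Finally, the major iteration ends with $\underline z\ge z_0+\Delta/4$ or with $\overline z\le\Phi(x)+\Delta/16\le z_0+13\Delta/16$. ∎

THEOREM 2.5. *For every order of the answers, Algorithm 1 returns $z_{LD}$ to within $\epsilon$, and its bundles yield $\epsilon$-optimal multipliers. It runs $O(nL^3)$ passes and solves each scenario $O(nL^3)$ times.*

*Proof.* By (4), the initial gap is at most $2nNR$. Lemma 2.4 then gives $O(L)$ major iterations. Each minor iteration has fewer than $2L$ passes. The claims follow from Lemmas 2.1 and 2.4. ∎

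## 3. Partial Dynamic Allocation.

We schedule Algorithm 1 greedily. Whenever a worker in $H_j$ is idle and scenario $j$ is waiting for a solve, that worker starts some waiting solve that it is allowed to perform. We need an allocation in which no small set of workers is solely responsible for much of the load. We say that an allocation is *$r$-spread* if every nonempty set $U$ of workers satisfies

$$\sum_{j:\,H_j\subseteq U}\tau_j\le2T(|U|/P)^r+|U|\,\tau_{\max}\ln(4P).\tag{11}$$

The dynamic allocation is $r$-spread for every $r$.

LEMMA 3.1. *Let each $H_j$ consist of $r$ workers drawn independently and uniformly, with replacement. The allocation is $r$-spread with probability at least $2/3$.*

*Proof.* Fix $U$, and let $Y$ be the left side of (11) divided by $\tau_{\max}$. It is a sum of independent variables in $[0,1]$, so $\mathbb Ee^Y\le e^{2\mathbb EY}$. By Markov's inequality, (11) fails with probability at most $(4P)^{-|U|}$. There are at most $P^i$ sets of size $i$, and $\sum_{i\ge1}4^{-i}=1/3$. ∎

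THEOREM 3.2. *With any allocation, Algorithm 1 takes time $O(L^3nT)$. With an $r$-spread allocation, it takes time*

$$O\Big(L^5\Big(n^{1/r}\cdot\frac{nT}P+n^2\tau_{\max}\ln(4P)\Big)\Big)$$

*on every instance. An $r$-spread allocation of width at most $r$ exists for every $r\ge1$.*

*Proof.* Some worker is always busy, and the total solve time is $O(L^3nT)$ by Theorem 2.5. This proves the first claim. The last is Lemma 3.1.

Let $U$ be the set of busy workers at a given instant. The instants with $|U|\ge Pn^{-1/r}$ have total length $O(L^3n^{1/r}\,nT/P)$.

Consider any other instant, counting line 1 as a pass. Let $V$ be the solve time that remains to be spent in the current pass. A scenario that is not open stays so until the pass ends. Hence every scenario contributing to $V$ is either being solved or is waiting with $H_j\subseteq U$. By Lemma 2.3, it contributes at most $2K\tau_j$. Using (11) and $(|U|/P)^{r-1}\le n^{1/r-1}$, we get

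$$V\le|U|\,\Gamma,\qquad\Gamma:=2K\Big(\frac{2n^{1/r-1}T}{P}+\tau_{\max}(1+\ln(4P))\Big).$$

At such instants, $V$ decreases at rate $|U|\ge\max\{1,V/\Gamma\}$. It starts at no more than $2KN\tau_{\max}$. These instants therefore have total length at most $\Gamma\ln(2KN)+\tau_{\max}=O(L\Gamma)$ per pass. Multiplying by $O(nL^3)$ passes proves the bound. ∎

This gives the upper bound in (3).

## 4. Worst-Case Instances.

We now show that a deterministic method can be forced to work through prescribed groups of scenarios one after another. Work done on a group before its turn does not shorten that turn.

Let $N\ge2$, and let every solve of scenario $j$ take time exactly $\tau_j$. We number the scenarios so that $\tau_N=\tau_{\min}$, and we define

$$M:=\lceil nPT/\tau_{\min}\rceil\ge nN,\qquad\rho:=4\sqrt{\ln M},\qquad S:=\lfloor n/(256\rho^2)\rfloor.\tag{12}$$

We assume $S\ge1$. Let $J_1,\dots,J_k$ be any partition of $\{1,\dots,N-1\}$ into $k\le\sqrt S$ nonempty groups.

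### 4.1. Construction.

We split $v\in\mathbb R^n$ into blocks $v_1,\dots,v_k$ of dimension $d:=\lfloor n/(2k)\rfloor$ and a block $v_0$ of dimension $d_0:=n-kd$. Then

$$d\ge n/(4k)\ge64k\rho^2,\qquad d_0\ge n/2\ge128\rho^2S.\tag{13}$$

We draw independent standard Gaussian vectors $\xi_1,\dots,\xi_k\in\mathbb R^d$ and $p_{j,l}\in\mathbb R^{d_0}$ for $j<N$ and $1\le l\le S$. We set

$$\zeta_j:=\sum_{l=1}^Sp_{j,l},\qquad b_i(v):=\xi_i^Tv_i/\|\xi_i\|^2,$$

where $\|\cdot\|$ is the Euclidean norm. A point $v$ represents the pair $(x,c)=(v/(2\rho),-b_1(v)/N)$. A solve at $\lambda$ thus maximizes a linear function of $v$. We let $g_0,\dots,g_k$ be unit vectors along the blocks of its coefficient vector, using a fixed unit vector for a zero block.

An adversary answers the solves, handling simultaneous events in a fixed order. For each scenario it keeps a list of points, which initially holds $0$ and the $2n$ signed unit coordinate vectors. It also keeps counters $l_j$, initially $0$ for $j<N$, with $l_N=S$. The game has *phases* $t=1,\dots,k$. Phase $t$ ends as soon as $l_j=S$ for all $j\in J_t$.

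A solve of $j$ started in phase $t$ receives the *label* $0$ if $j$ belongs to a later group, and the label $l_j+1$ otherwise. When a solve with label $l\le S$ is completed, we set $l_j\leftarrow\max\{l_j,l\}$. The labels of a scenario are nondecreasing in starting order.

When a solve of $j$ with label $l$ starts in phase $t$, the adversary appends a *candidate* $v$ to the list of $j$. It takes $v_i=\xi_i$ for $1\le i\le t$ and $v_i=\rho g_i$ for $i>t$. It takes $v_0=\rho g_0$ if $l=0$ and $v_0=0$ if $l=S+1$. For $1\le l\le S$, it takes the least-norm point

$$v_0\in\arg\max\{g_0^Tz:\ z\in Q_{j,l},\ \|z-p_{j,l}\|\le\rho\},\tag{14}$$

or $v_0=0$ if (14) is infeasible. Here $Q_{j,l}$ is the intersection of the halfspaces $\{z:(g_0')^Tz\le(g_0')^Tv_0'\}$ over all solves of $j$ with label below $l$, where $g'$ and $v'$ are their directions and candidates. All those solves have already started.

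The answer, delivered on completion, is the first best point of the list as it stood just after $v$ was appended. The game stops when the method halts, when phase $k$ ends, or when the method is about to start solve number $M+1$.

### 4.2. Lower Bound Analysis.

Let $\gamma$ be the standard Gaussian measure on $\mathbb R^{d_0}$. Maurey's inequality [15] states that $\int e^{\operatorname{dist}(z,A)^2/4}\,d\gamma(z)\le1/\gamma(A)$ for every closed set $A$ of positive measure. Consequently,

$$\gamma\{z:\operatorname{dist}(z,A)>\rho\}\le M^{-4}/\gamma(A).\tag{15}$$

We first fix the random vectors.

LEMMA 4.1. *For every deterministic method, some draw has the following properties.*

(a) *For all $i\ge1$, $\|\xi_i\|^2\ge d/2$ and $\|\xi_i\|_\infty\le\rho$, and $|\xi_i^Tg_i|\le\rho$ for every solve started before phase $i$.*

(b) *For all $j<N$, $\|\zeta_j\|_\infty\le\rho\sqrt S$, and $|\zeta_j^Tg_0|\le\rho\sqrt S$ for every solve of $j$ with label $0$.*

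(c) *For all $j,l$, $\|p_{j,l}\|_\infty\le\rho$, and $\zeta_j^Tz\ge d_0/4$ whenever $\|z-p_{j,l}\|\le\rho$.*

(d) *Problem (14) is always feasible, and $0\in Q_{j,S+1}$ for all $j$ when the game stops.*

*Proof.* The solves started before phase $i$ do not depend on $\xi_i$ or on the vectors $p_{j,l}$ with $j\in J_i$. Hence every bound on a coordinate or an inner product in (a) and (b) is a Gaussian tail bound. Each fails with probability at most $2e^{-\rho^2/2}=2M^{-8}$. The same applies to the coordinates of $p_{j,l}$ and to the bound

$$|p_{j,l}^T(\zeta_j-p_{j,l})|\le\rho\sqrt S\,\|p_{j,l}\|.$$

A chi-squared variable with $h$ degrees of freedom leaves $[h/2,2h]$ with probability at most $2e^{-h/16}$. We apply this to $\|\xi_i\|^2$, $\|p_{j,l}\|^2$, and $\|\zeta_j\|^2/S$, where the failure probability is below $2M^{-8}$ by (13). There are at most $10M^2$ conditions in all. When they hold and $\|z-p_{j,l}\|\le\rho$, (13) gives

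$$\zeta_j^Tz\ge d_0/2-2\rho\sqrt{2Sd_0}\ge d_0/4.$$

For (d), let $\beta:=1/(4M)$. Fix $j<N$ and $1\le l\le S$, and condition on all vectors except $p_{j,l}$. Every solve of $j$ with label $l$ starts before the first of them is completed. No answer delivered before that completion depends on $p_{j,l}$. The set $Q_{j,l}$ and the directions of these solves are therefore fixed under the conditioning.

Suppose that $\gamma(Q_{j,l})\ge1/2$. For each such direction $g_0$, choose $\theta$ so that

$$A:=\{z\in Q_{j,l}:g_0^Tz\ge\theta\}$$

has measure $\beta$. By (15), $\operatorname{dist}(p_{j,l},A)\le\rho$ except with probability $4M^{-3}$. In that case (14) is feasible and $g_0^Tv_0\ge\theta$. The halfspace of this solve then removes measure at most $\beta$ from $Q_{j,l}$. Over all $j$, $l$, and solves, the failure probability is at most $NS\cdot M\cdot4M^{-3}\le4/M$.

A solve with label $0$ removes measure at most $e^{-\rho^2/2}\le\beta$. If nothing fails, induction on $l$ gives $\gamma(Q_{j,l})\ge1-M\beta=3/4$ for all $l\le S+1$. A closed convex set of Gaussian measure above $1/2$ contains the origin. The total failure probability is at most $20M^{-6}+4/M<1$. ∎

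We fix such a draw and let $t$ be the last phase played. Let $I$ be the instance in which $G_j$ is represented by the final list of $j$. Let $I'$ be obtained by adding to every list the point $v^\circ$ with $v_i^\circ=\xi_i$ for $1\le i\le t$ and all other blocks zero. Both are feasible SMIPs: binary recourse variables can select a point from a finite list, and $0$ lies in every list.

LEMMA 4.2. *All answers are correct for both $I$ and $I'$. Both instances satisfy the assumptions of Section 1 if $R\ge\sqrt n$.*

*Proof.* Consider a solve with directions $g_i$ and candidate $v$. Let $v'$ be $v^\circ$ or a later candidate of the same scenario. It suffices to show that $g_i^Tv_i'\le g_i^Tv_i$ for every block $i$.

Let $i\ge1$. If the solve started in phase $i$ or later, then $v_i'=v_i=\xi_i$. Otherwise $g_i^Tv_i=\rho$, and either $\|v_i'\|\le\rho$ or $v_i'=\xi_i$, in which case (a) applies.

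Let $i=0$. If both candidates have the same label, then $v_0$ maximizes $g_0^Tz$ over a set containing $v_0'$. If $v'$ has a larger label $l\le S$, then $v_0'\in Q_{j,l}$. In the remaining cases $v_0'=0$, and either $v_0=0$ or (d) applies.

By (a) and (c), all points have $\|v\|_\infty\le2\rho$ and $|b_1(v)|\le1$. The initial points give $D_j(\lambda)\le1/N-\|\lambda\|_\infty/(2\rho)$, whereas $D_j(0)\ge-1/N$. Hence (2) has a maximizer, and it satisfies $\sum_j\|\lambda_j\|_\infty\le4\rho\le\sqrt n$. ∎

LEMMA 4.3. *If the game stops before phase $k$ ends, then $z_{LD}(I')\le-1$ and $z_{LD}(I)\ge-1/8$.*

*Proof.* By linear programming duality, $-z_{LD}$ is the maximum of $b_1$ over the intersection of the convex hulls of the lists. Since $b_1(v^\circ)=1$, the first claim follows.

For $i<t$, let $j_i$ be the scenario whose solve ended phase $i$. Let $j_t\in J_t$ be any scenario with $l_{j_t}<S$. For this proof, redefine $b_{t+1}:=0$, and set

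$$h_i(v):=4\zeta_{j_i}^Tv_0/d_0,\qquad\eta:=1/(32k).$$

By (a) and (13), $|b_i(v)|\le2\rho^2/d\le\eta$ for the initial points and for all candidates created before phase $i$. By (b) and (13), $|h_i(v)|\le4\rho^2\sqrt S/d_0\le\eta$ for the initial points and for the candidates of $j_i$ with label $0$.

We claim that every point in the list of $j_i$ satisfies

$$b_i(v)-b_{i+1}(v)-h_i(v)\le3\eta.\tag{16}$$

For initial points and candidates created before phase $i$, each term is at most $\eta$ in absolute value. A candidate created in phase $i$ has a label in $\{1,\dots,S\}$, by the choice of $j_i$. It has $b_i(v)=1$ and $|b_{i+1}(v)|\le\eta$, and (c) gives $h_i(v)\ge1$. A later candidate has $b_i(v)=b_{i+1}(v)=1$ and $v_0=0$. This proves (16).

The candidates of scenario $N$ have $v_0=0$, so $h_i\le\eta$ on its list. Summing (16) over $i\le t$ at any point common to all convex hulls gives $b_1(v)\le4t\eta\le1/8$. ∎

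We now choose the groups according to the allocation.

THEOREM 4.4. *Let $N\ge2$, $R\ge\sqrt n$, $\epsilon\le1/4$, and $S\ge1$, with $S$ as in (12). The worst-case time of every deterministic method is at least*

(i) *$ST/(2P)$, and also $S\min\{N-1,\lfloor\sqrt S\rfloor\}\,\tau_{\min}$, for any allocation;*

(ii) *$ST/2$, for any static allocation with $P\le\sqrt S$;*

(iii) *$\dfrac{\min\{P,S^{1/(2r)}\}}{8r}\cdot\dfrac{ST}{P}$, for any allocation of width at most $r$.*

*Proof.* By Lemma 4.2, the game is the beginning of a valid run on both $I$ and $I'$. By Lemma 4.3, the method cannot stop the game by halting before phase $k$ ends, since no number is within $1/4$ of both values. If it starts solve number $M+1$, some worker has completed more than $M/P-1$ solves. This takes time at least $(n-1)T\ge ST$, which is at least each of the stated bounds.

We may therefore assume that phase $k$ ends. In phase $t$, every $j\in J_t$ then has $S$ solves, with labels $1,\dots,S$, that run one after another within the phase. Suppose that, for each group, at most $W$ workers can solve any of its scenarios. The phases are disjoint in time, so their total length is at least

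$$\frac SW\sum_{j<N}\tau_j\ge\frac{ST}{2W}.\tag{17}$$

For (i), take $k=\min\{N-1,\lfloor\sqrt S\rfloor\}$ and $W=P$, and note that each phase lasts at least $S\tau_{\min}$. For (ii), group the scenarios by their worker and take $W=1$.

For (iii), let $q:=\min\{P,\lfloor S^{1/(2r)}\rfloor\}$, and split the workers into $q$ parts of size at most $2P/q$. Assign to each $j<N$ an $r$-tuple of parts that covers $H_j$, and group the scenarios by tuple. There are at most $q^r\le\sqrt S$ groups, and (17) holds with $W=2rP/q$. Finally, $q\ge\frac12\min\{P,S^{1/(2r)}\}$. ∎

Since $S=\Theta(n/\ln M)$, part (iii) is the lower bound in (3). Part (i) shows that the term $nT/P$ is necessary. For equal solve times and $N>\sqrt n$, it also shows that a term $\tilde\Omega(n^{3/2}\tau_{\max})$ is necessary. Together, our theorems identify the width needed for linear speedup.

COROLLARY 4.5. *Let $n\to\infty$, with $P$, $T/\tau_{\min}$, $R$, and $1/\epsilon$ bounded by a polynomial in $n$. Assume $R\ge\sqrt n$, $\epsilon\le1/4$, $T\ge nP\tau_{\max}$, and $P\ge n^a$ for a fixed $a>0$. Then $\mathcal T(r)\le(nT/P)(\ln n)^{O(1)}$ if and only if $r=\Omega(\ln n/\ln\ln n)$.*

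*Proof.* If $r=\Omega(\ln n/\ln\ln n)$, then $n^{1/r}=(\ln n)^{O(1)}$, and Theorem 3.2 applies. Otherwise, $r=o(\ln n/\ln\ln n)$ along a subsequence. Along it, $P$ and $S^{1/(2r)}$ eventually exceed every power of $\ln n$, while $r$ and $n/S$ are $O(\ln n)$. Theorem 4.4(iii) then rules out the bound. ∎

## 5. Summary and Directions of Future Work.

We have shown that the allocation alone can decide whether deterministic DD has linear worst-case speedup or none, up to logarithmic factors. Both outcomes occur for the same parameters when $P\le\sqrt S$ and $T\ge nP\tau_{\max}$. The partial dynamic allocation suggested in [11] is enough for linear speedup in this regime, and each scenario needs to be held by only logarithmically many workers.

These are oracle bounds. Algorithm 1 uses exact centroids and integrals, and we make no claim about its arithmetic cost. The lower bound is asymptotic, and the model gives no credit for warm starts, so it does not conflict with the speedups measured in [11]. It also does not cover randomized methods or an allocation drawn after the instance is fixed.

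Two quantitative gaps remain. The loss at constant width $r$ lies between $n^{1/(2r)}$ and $n^{1/r}$. The serial term for many scenarios with equal solve times lies between $n^{3/2}\tau_{\max}$ and $n^2\tau_{\max}$. It would also be useful to know whether a bundle method with a linear or quadratic master problem can attain Theorem 3.2.

## REFERENCES

[1] Y. Arjevani and O. Shamir, *Communication complexity of distributed convex learning and optimization*, in Advances in Neural Information Processing Systems, 2015.

[2] W. Ben-Ameur and J. Neto, *Acceleration of cutting-plane and column generation algorithms: Applications to network design*, Networks, 49 (2007), pp. 3–17.

[3] S. Bubeck and R. Eldan, *The entropic barrier: A simple and optimal universal self-concordant barrier*, in Conference on Learning Theory, 2015.

[4] S. Bubeck, Q. Jiang, Y. T. Lee, Y. Li, and A. Sidford, *Complexity of highly parallel non-smooth convex optimization*, arXiv:1906.10655.

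[5] C. C. Carøe and R. Schultz, *Dual decomposition in stochastic integer programming*, Operations Research Letters, 24 (1999), pp. 37–45.

[6] K. L. Clarkson, *Las Vegas algorithms for linear and integer programming when the dimension is small*, Journal of the ACM, 42 (1995), pp. 488–499.

[7] S. Dong, H. Jiang, Y. T. Lee, S. Padmanabhan, and G. Ye, *Decomposable non-smooth convex optimization with nearly-linear gradient oracle complexity*, arXiv:2208.03811.

[8] M. Ghadiri, Y. T. Lee, S. Padmanabhan, W. Swartworth, D. P. Woodruff, and G. Ye, *Improving the bit complexity of communication for distributed convex optimization*, arXiv:2403.19146.

[9] J. Halbey, K. Welzel, and S. Pokutta, *Logarithmic oracle complexity for convex minimization with linear oracles*, arXiv:2612.41315.

[10] F. Iutzeler, J. Malick, and W. de Oliveira, *Asynchronous level bundle methods*, Mathematical Programming, 184 (2020), pp. 319–348.

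[11] K. Kim, C. G. Petra, and V. M. Zavala, *An asynchronous bundle-trust-region method for dual decomposition of stochastic mixed-integer programming*, SIAM Journal on Optimization, 29 (2019), pp. 318–342.

[12] C. Lemaréchal, A. Nemirovskii, and Y. Nesterov, *New variants of bundle methods*, Mathematical Programming, 69 (1995), pp. 111–147.

[13] J. Linderoth and S. Wright, *Decomposition algorithms for stochastic programming on a computational grid*, Computational Optimization and Applications, 24 (2003), pp. 207–250.

[14] L. Lovász and S. Vempala, *The geometry of logconcave functions and sampling algorithms*, Random Structures & Algorithms, 30 (2007), pp. 307–358.

[15] B. Maurey, *Some deviation inequalities*, Geometric and Functional Analysis, 1 (1991), pp. 188–197.

[16] A. Nemirovski, *On parallel complexity of nonsmooth convex optimization*, Journal of Complexity, 10 (1994), pp. 451–463.

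[17] A. Tyurin, *Tight time complexities in parallel stochastic optimization with arbitrary computation dynamics*, arXiv:2408.04929.

[18] E. Upfal and A. Wigderson, *How to share memory in a distributed system*, Journal of the ACM, 34 (1987), pp. 116–127.
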